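\documentclass[sigconf,nonacm]{acmart}
\usepackage{amsmath,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\av}{\boldsymbol{a}}
\newcommand{\zero}{\boldsymbol{0}}
\newcommand{\cm}{c^{max}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{CAFE Revisited: A Short Proof of the Utility Guarantee for Carbon-Aware Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The CAFE algorithm of Bian, Wang, Ren and Xu selects data centers for Federated Learning under a long-term carbon budget. Its main theorem compares the resulting utility with an offline optimum through a Lyapunov drift-plus-penalty analysis. We derive this theorem from one inequality about a single time slot. Whenever the queue estimate used in the original proof is valid, our argument needs no Lyapunov function, gives a guarantee in every slot, and removes two error terms. That estimate can fail, and a three-line calculation proves the guarantee without it, again with a smaller error. We also prove the companion bound on carbon emissions, and give examples showing which conditions in the original analysis cannot be dropped.
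\end{abstract}

\maketitle
\pagestyle{plain}

\section{Introduction}

The carbon cost of training a model depends on where and when the computation takes place. In Federated Learning (FL) across data centers, a server can exploit this by choosing which centers train in each time slot. Bian, Wang, Ren and Xu \cite{cafe} proposed CAFE, which makes this choice by approximately maximizing learning utility minus a carbon charge. The price of carbon is the length of a virtual queue. Their main result, Theorem~2 of \cite{cafe}, bounds the average utility from below in terms of an offline optimum. Their Theorem~1 bounds the excess emissions. A proof of the main result has to address three issues.

\textbf{Different Model Sequences:} The algorithm and the benchmark evaluate utility at different models. The original analysis connects them through a perturbation bound.

\textbf{Coupling Across Time:} Each decision changes later carbon prices. The original analysis subtracts a Lyapunov drift from the utility, carries it through the comparison with the benchmark, bounds a queue-weighted error, and then removes the drift.

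\textbf{The Size of the Queue:} The original analysis bounds the queue using the peak footprint of the \emph{benchmark}. The queue, however, is fed by the footprints of the \emph{algorithm}, which may be larger.

We treat these issues as follows.

1. Every nonempty selection has nearly the largest possible utility, at every model. Comparing two models is therefore needed only when the benchmark selects no data center.

2. We read the utility comparison directly from the approximation guarantee of the solver. Inserting the original queue estimate then finishes the proof in each slot separately, with no drift and no telescoping.

3. To avoid relying on that estimate, we bound the queue backward from its final value. It can drain by at most the total budget, however large the footprints are. This proves the theorem with the peak footprint defined exactly as in \cite{cafe}.

All proofs are self-contained. Section~\ref{sec:analysis} compares our statements with the original ones, including two boundary cases: a benchmark that idles, and a benchmark that always spends less than the average budget.

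\section{Related Works}

The utility in CAFE comes from gradient coresets \cite{coreset}, which were applied to client selection in \cite{diverse}. Its per-slot solvers are the double greedy algorithms of \cite{greedy}. Later work on carbon-aware selection, such as \cite{wilhelm,gao}, proposes other selection rules. We keep the model and algorithm of \cite{cafe} and change only the analysis. We know of no earlier proof of its utility theorem other than the original.

Virtual queues and the squared queue inequality \eqref{square} below are standard \cite{neelybook}, and \cite{universal} develops the method for arbitrary sample paths. Deficit queues were used for FL client selection in \cite{ocean}. The positive initial queue over a finite horizon follows \cite{flex}. The closest precedent for our last step is Neely's convergence analysis \cite{neelysimple}, which plays the square of the final queue against a term linear in it to bound constraint violation. We use that device to bound utility. Our proof of the emissions bound is a condensed form of the argument in \cite{cafe}, and we claim no new idea for it.

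\section{System Model}

We recall the model of \cite{cafe}. There are $N$ data centers and $T$ time slots, indexed by $t=0,\dots,T-1$. All sums over $t$ have this range. A selection is a vector $\av\in\{0,1\}^N$, where $a_i=1$ means that center $i$ trains. Choosing the empty selection $\zero$ is called \emph{idling}.

\subsection{Carbon Footprint}

Center $i$ uses energy $E_i^c\ge0$ in every slot, and a further $E_i^s\ge0$ if selected. With carbon intensities $\beta_i^t\ge0$, a selection has footprint
\[
c^t(\av)=\sum_{i=1}^N\beta_i^t\,(E_i^c+a_iE_i^s)\ge0 .
\]

\subsection{Learning Performance}

Let $f_i$ be the loss of center $i$, and let $f=\frac1N\sum_i f_i$. At a model $w$, the utility is
\begin{align*}
U(\av|w)&=b-\sum_{j=1}^N\min_{i:\,a_i=1}\|\nabla f_j(w)-\nabla f_i(w)\|\quad(\av\ne\zero),\\
U(\zero|w)&=b-2N\max_i\|\nabla f_i(w)\|.
\end{align*}
The constant $b$ is chosen to make utilities nonnegative. No utility exceeds $b$. As in \cite{cafe}, the analysis uses exact gradients.

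\subsection{Problem Formulation}

Let $w^t$ be the model in slot $t$, which may depend on earlier selections. Given a budget $H$, the goal is
\[
\textbf{P1}\quad\max\ \frac1T\sum_t U(\av^t|w^t)
\quad\text{s.t.}\quad\sum_t c^t(\av^t)\le H .
\]
We write $h=H/T$ for the average budget.

\subsection{Offline Benchmark}

The benchmark knows all intensities. It solves \textbf{P1} with $w^t$ replaced by the model $w^{full,t}$ obtained when every center always trains. Denote its selections by $\av^{opt,t}$, and put
\[
u^{opt,t}=U(\av^{opt,t}|w^{full,t}),\qquad \OPT=\frac1T\sum_t u^{opt,t}.
\]
Fix any number $\cm\ge\max_t c^t(\av^{opt,t})$. The choice in \cite{cafe} is equality. Finally, let
\[
R=\max\{0,\;T\cm-H\}.
\]

\section{Online Data Center Selection}

\subsection{Methodology}

Let $\av^t$ be the selection made by CAFE, and abbreviate $u^t=U(\av^t|w^t)$ and $c^t=c^t(\av^t)$. Starting from $q^0\ge0$, CAFE maintains the queue
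\begin{equation}\label{queue}
q^{t+1}=\max\{0,\;q^t+c^t-h\}.
\end{equation}
As in the proofs of \cite{cafe}, $B_1$ is any constant with $\frac12(c^t-h)^2\le B_1$ for all $t$. Squaring \eqref{queue} gives $(q^{t+1})^2\le(q^t)^2+2q^t(c^t-h)+2B_1$, and summing gives
\begin{equation}\label{square}
\sum_t q^t(h-c^t)\le\frac{(q^0)^2-(q^T)^2}{2}+TB_1 .
\end{equation}

\subsection{Per-Slot Problem}

For a parameter $V>0$, CAFE approximately solves
\[
\textbf{P2}\quad\max_{\av\in\{0,1\}^N}\ g^t(\av),\qquad g^t(\av)=V\,U(\av|w^t)-q^tc^t(\av).
\]

\begin{definition}\label{approx}
For $\gamma\ge1$, the selection $\av^t$ is a $1/\gamma$-approximation if $\gamma\,g^t(\av^t)\ge g^t(\av)$ for every selection $\av$.
\end{definition}

From now on, every $\av^t$ is a $1/\gamma$-approximation. We use no other property of the solver.

\subsection{Performance Analysis}\label{sec:analysis}

The first three assumptions are those of \cite{cafe}.

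\begin{assumption}\label{a1}
Idling is affordable: $c^t(\zero)\le h$ for all $t$.
\end{assumption}

\begin{assumption}\label{a2}
$\|\nabla f_i(w)\|\le G$ for all $i$ and $w$.
\end{assumption}

\begin{assumption}\label{a3}
$\|\nabla f_i(w)-\nabla f(w)\|\le\delta$ for all $i$ and $w$.
\end{assumption}

Theorem~2 of \cite{cafe} also lists among its hypotheses Proposition~1 of that paper, namely $|U(\av|w)-U(\av|w')|\le4N\delta$ for all $\av,w,w'$. For $\av=\zero$, this does not follow from Assumptions \ref{a1}--\ref{a3}, and the theorem can fail without it (Section~\ref{ex:idle}). We retain only the following special case of that hypothesis.

\begin{assumption}\label{a4}
If every nonempty selection has footprint above $\cm$ in slot $t$, then $U(\zero|w^t)\ge U(\zero|w^{full,t})-4N\delta$.
\end{assumption}

Assumption~\ref{a4} is vacuous if the benchmark never idles, or if $\cm$ bounds the footprints of all selections. The utility analysis rests on the next inequality.

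\begin{proposition}\label{prop}
Under Assumptions \ref{a1}, \ref{a3} and \ref{a4}, every slot satisfies
\begin{equation}\label{slot}
\gamma u^t\ge u^{opt,t}-4N\delta-\frac{q^t(\cm-c^t)}{V}.
\end{equation}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:prop}.
\end{proof}

\begin{theorem}\label{thm1}
Let $K=\frac V\gamma\big((\gamma-1)b+2NG\big)$. Under Assumptions \ref{a1} and \ref{a2},
\[
\frac1T\sum_t c^t-\frac HT\le\sqrt{\frac{(q^0)^2}{T^2}+\frac{2K+2B_1}{T}}-\frac{q^0}{T}.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:thm1}.
\end{proof}

\textbf{Remark:} This is the bound derived in the appendix of \cite{cafe}. The statement of Theorem~1 there has $\frac V\gamma(b+NG)$ in place of $K$, and asks only that $B_1$ be a finite constant. That form follows by taking the constant to be $B_1+K$. Some enlargement of $B_1$ can be necessary (Section~\ref{ex:const}).

\begin{theorem}\label{thm2}
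Under Assumptions \ref{a1}, \ref{a3} and \ref{a4},
\begin{equation}\label{main}
\frac1T\sum_t u^t\ge\frac{\OPT-4N\delta}{\gamma}
-\frac1{\gamma V}\Big(R\cm+\frac{(q^0)^2}{2T}+B_1\Big).
\end{equation}
Moreover, every slot with $q^t\le q^0+R$ satisfies
\begin{equation}\label{each}
u^t\ge\frac{u^{opt,t}-4N\delta}{\gamma}-\frac{(q^0+R)\,\cm}{\gamma V}.
\end{equation}
All slots are of this kind if $\cm$ also bounds the online footprints $c^t$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:thm2}.
\end{proof}

\textbf{Remark:} Theorem~2 of \cite{cafe} asserts that
\begin{align}
\frac1T\sum_t u^t\ge{}&\frac{\OPT-4N\delta}{\gamma}-\frac1V\Big(\frac{q^0\cm}{\gamma}+\frac{(q^0)^2}{2T}\Big)\nonumber\\
&-\frac1V\Big(\frac{(T\cm-H)\cm}{\gamma}+B_1\Big).\label{orig}
\end{align}
Its proof tacitly uses $T\cm\ge H$, and \eqref{orig} can be false otherwise (Section~\ref{ex:slack}). When $T\cm\ge H$, we have $R=T\cm-H$, so \eqref{main} implies \eqref{orig} term by term. The term $q^0\cm$ disappears, and the terms $(q^0)^2/(2T)$ and $B_1$ are divided by $\gamma$. When $T\cm<H$, inequality \eqref{main} holds with $R=0$.

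The original proof also uses $q^t\le q^0+R$ for all $t$, which can fail (Section~\ref{ex:queue}). Whenever it holds, averaging \eqref{each} already gives \eqref{orig} without the terms $(q^0)^2/(2T)$ and $B_1$. The proof of \eqref{each} does not use \eqref{square}.

\section{Illustrative Examples}

The examples below justify the qualifications made in Section~\ref{sec:analysis}. The proofs do not depend on them.

\subsection{Setup}

Take $N=V=1$, $\beta_1^t=1$, $G=2$, $b=4$, and a scalar model with $|f'|\le1$. Training has utility $4$, and idling has utility $4-2|f'(w)|$. Assumption~\ref{a3} holds for every $\delta>0$. In each example, Assumptions \ref{a1} and \ref{a2} hold, the objective of \textbf{P2} is nonnegative, and $\cm$ is the peak footprint of the benchmark. The solver is exact, with $\gamma=1$, unless stated otherwise.

\subsection{Results}

\subsubsection{Impact of Online Footprints}\label{ex:queue}
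Let $f(w)=w$, $T=2$ and $E_1^c=E_1^s=h=q^0=1$. The budget forces the benchmark to idle, so $\cm=1$ and $R=0$. In slot $0$, training has objective value $2$ and idling has value $1$. CAFE therefore trains, and $q^1=2>q^0+R$. Utility does not depend on $w$ here, so Assumption~\ref{a4} holds and \eqref{main} applies.

\subsubsection{Impact of a Slack Budget}\label{ex:slack}
Let $f(w)=w$, $E_1^c=E_1^s=\frac12$, $h=B_1=2$ and $q^0=\delta=1$. The benchmark always trains, so $\OPT=4$ and $\cm=1<h$. The right side of \eqref{orig} is $T-3-\frac1{2T}$. For $T\ge8$, this exceeds the largest possible utility.

\subsubsection{Impact of Idling}\label{ex:idle}
Let $\varepsilon=1/n$ for an integer $n\ge3$, and set
\begin{gather*}
T=n^3,\qquad E_1^c=h=\varepsilon^3,\qquad E_1^s=\delta=\varepsilon,\\
q^0=3/\varepsilon,\qquad B_1=\varepsilon^2/2 .
\end{gather*}
Let $f'(w)=\max\{-1,\min\{1,w\}\}$, and train by unit gradient steps from $w^0=1$. Then $w^{full,t}=0$ for $t\ge1$. The benchmark must idle, so $\cm=h$ and $\OPT=4-2/T$.

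For CAFE, idling has objective value $2-3\varepsilon^2$ and training has value $1-3\varepsilon^2$. It idles, its model and queue never change, and its average utility is $2$. The right side of \eqref{orig} is $4-O(\varepsilon)$. Hence Assumptions \ref{a1}--\ref{a3} alone do not imply \eqref{orig}, even when $T\cm\ge H$.

\subsubsection{Impact of the Approximation Factor}\label{ex:const}
Keep the parameters of Section~\ref{ex:idle}, but take $T=1$, $H=h$ and $\gamma=3$. Training is a $1/3$-approximation because $\varepsilon^2\le1/6$. It exceeds the budget by
\[
\varepsilon=\sqrt{(q^0)^2+6+2B_1}-q^0 .
\]
Since $\frac{2V}{\gamma}(b+NG)=4<6$, one cannot replace $K$ by $\frac V\gamma(b+NG)$ in Theorem~\ref{thm1} while keeping the same $B_1$.

\section{Conclusion}

The utility guarantee of CAFE follows from the approximation inequality of its solver and an elementary estimate of the queue. If the peak footprint also bounds the online emissions, the guarantee holds slot by slot and requires no Lyapunov analysis. In general, bounding the queue from its final value gives the average guarantee with a smaller error than originally stated.

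\appendix

\section{Proof of Proposition \ref{prop}}\label{app:prop}

\begin{proof}
Some selection $\av$ satisfies
\[
c^t(\av)\le\cm\quad\text{and}\quad U(\av|w^t)\ge u^{opt,t}-4N\delta .
\]
Indeed, any two local gradients are within $2\delta$ by Assumption~\ref{a3}, so every nonempty selection has utility at least $b-2N\delta\ge u^{opt,t}-2N\delta$. Take any one with footprint at most $\cm$. If there is none, then $\av^{opt,t}=\zero$, and $\av=\zero$ works by Assumption~\ref{a4}.

Since $\gamma\ge1$ and $q^tc^t\ge0$, Definition~\ref{approx} gives
\begin{align*}
\gamma Vu^t-q^tc^t&\ge\gamma\,g^t(\av^t)\ge g^t(\av)\\
&\ge V(u^{opt,t}-4N\delta)-q^t\cm ,
\end{align*}
which is \eqref{slot}.
\end{proof}

If the perturbation hypothesis of \cite{cafe} is assumed outright in place of Assumptions \ref{a3} and \ref{a4}, the same chain applies with $\av=\av^{opt,t}$.

\section{Proof of Theorem \ref{thm1}}\label{app:thm1}

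\begin{proof}
Compare $\av^t$ with $\zero$. By Assumptions \ref{a1} and \ref{a2} and $\gamma\ge1$,
\[
Vb-q^tc^t\ge g^t(\av^t)\ge\frac{g^t(\zero)}{\gamma}\ge\frac{V(b-2NG)}{\gamma}-q^th .
\]
Thus $q^t(c^t-h)\le K$, and \eqref{square} gives $(q^T)^2\le(q^0)^2+2T(K+B_1)$. By \eqref{queue}, $\sum_t c^t-H\le q^T-q^0$. Combine these two bounds and divide by $T$.
\end{proof}

\section{Proof of Theorem \ref{thm2}}\label{app:thm2}

\begin{proof}
If $q^t\le q^0+R$, then $q^t(\cm-c^t)\le(q^0+R)\cm$, and \eqref{slot} gives \eqref{each}. If $\cm$ bounds the online footprints, the queue rises by at most $R/T$ per slot, so $q^t\le q^0+R$ always holds.

We now prove \eqref{main}, with no condition on the online footprints. The queue falls by at most $h$ per slot, so $q^t\le q^T+H$. Using $\cm-c^t\le R/T+(h-c^t)$ and \eqref{square},
\begin{align*}
\sum_t q^t(\cm-c^t)
&\le R(q^T+H)+\frac{(q^0)^2-(q^T)^2}{2}+TB_1\\
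&\le R\Big(H+\frac R2\Big)+\frac{(q^0)^2}{2}+TB_1\\
&\le TR\cm+\frac{(q^0)^2}{2}+TB_1 .
\end{align*}
The second line uses $(q^T-R)^2\ge0$. The third holds because either $R=0$ or $H+R=T\cm$. Averaging \eqref{slot} over $t$ and inserting this bound gives \eqref{main}.
\end{proof}

\end{document}
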